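# Inverting a Soft Policy Improvement by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacq, Geist, Paiva and Pietquin (2019) showed that two consecutive policies of soft policy iteration reveal the reward, up to a shaping that preserves the optimal policy. We give a simpler proof of this theorem, made of one average over actions and one telescoping sum. The average expresses the soft advantage of the first policy in terms of the two observed policies. An advantage is already a shaped reward, so no equation is left to solve. The proof uses neither a fixed-point theorem nor a characterization of optimal policies. Even the existence and uniqueness of the optimal policy, which the original work takes as background, are derived from the same two computations.

## 1. Introduction

A courier has just moved to a new town. During her first week, she picks streets mostly by guesswork. She then reviews how each choice turned out, and during the second week she favours those that paid better. A colleague has followed her choices in both weeks, but has never seen her earnings. *What can he tell about the way she is paid, and how much theory does he need?*

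Inverse Reinforcement Learning (IRL) (Ng & Russell, 2000) usually asks such questions about an expert. In the Learning from a Learner (LfL) problem of Jacq et al. (2019), an *observer* watches a *learner* that is still improving. Their main result (their Theorem 2) is a formula that turns one soft policy improvement into a reward equivalent to the true one. They reach it through a correspondence between rewards and soft Q-functions, an invariance theorem for the improvement operator, and the optimality theory of entropy-regularized control.

Our first contribution is a direct proof. A softmax policy reveals a Q-function up to a term that does not depend on the action. This term equals its own average under any policy, and averaging under the *learner*'s previous policy identifies it. The inversion formula is a rearrangement of the resulting identity.

Our second contribution is to remove the reliance on optimality theory: the same identity yields the existence and uniqueness of the optimal policy. Apart from elementary integration, the only fact we use without proof is Gibbs' inequality. The individual ingredients are classical, and Section 6 credits them.

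## 2. Problem setting

Consider a Markov Decision Process (MDP) $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ with $0\le\gamma<1$, and a trade-off factor $\alpha>0$. The spaces $\mathcal S$ and $\mathcal A$ are measurable, as are all functions below. A policy $\pi(a|s)$ is a probability density with respect to a measure $\mu$ on $\mathcal A$ with $0<\mu(\mathcal A)<\infty$, such as the counting measure on a finite set or the Lebesgue measure on a box. Policies that give the same action distribution in every state are identified.

We take rewards and entropies $\mathcal H(\pi(.|s))=-\mathbb E_{a\sim\pi(.|s)}[\ln\pi(a|s)]$ to be bounded. In a finite MDP this excludes no reward and no policy. Jacq et al. leave such conditions implicit. Section 5 relaxes them and shows that they cannot simply be dropped.

The soft value of a policy is
$$
V^\pi_r(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)+\alpha\mathcal H(\pi(.|s_t))\big)\,\Big|\,s_0=s\Big],\tag{1}
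$$
and a policy is *optimal* for $r$ if it maximizes this value in every state.

For $f:\mathcal S\to\mathbb R$, we write $\mathcal Pf(s,a)=\mathbb E_{s'\sim\mathcal P(.|s,a)}[f(s')]$. The *shaping* of $r$ by $f$ is the reward $r+f-\gamma\mathcal Pf$. We also write
$$
\mathrm{KL}(\pi\|\pi')(s)=\mathbb E_{a\sim\pi(.|s)}\Big[\ln\frac{\pi(a|s)}{\pi'(a|s)}\Big].
$$
Gibbs' inequality states that this quantity is nonnegative, and vanishes exactly when the two action distributions agree at $s$.

## 3. Soft improvements

The soft Q-function is $Q^\pi_r=r+\gamma\mathcal PV^\pi_r$. Separating the term $t=0$ in Eq. (1) gives
$$
V^\pi_r(s)=\mathbb E_{a\sim\pi(.|s)}\big[Q^\pi_r(s,a)-\alpha\ln\pi(a|s)\big].\tag{2}
$$
The *learner* moves from $\pi_1$ to its soft policy improvement $\pi_2=\mathrm{SPI}_r\{\pi_1\}$ (Haarnoja et al., 2018), defined by
$$
\pi_2(a|s)\propto\exp\big(Q^{\pi_1}_r(s,a)/\alpha\big).\tag{3}
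$$
Since $Q^{\pi_1}_r$ and the entropy of $\pi_1$ are bounded, so are $\ln\pi_2$ and $\mathrm{KL}(\pi_1\|\pi_2)$.

## 4. Recovering rewards by averaging

### 4.1. Values under shaping

The first computation is the classical telescoping sum.

**Lemma 1** (Telescoping). *If $\bar r=r+f-\gamma\mathcal Pf$ with $f$ bounded, then $V^\pi_{\bar r}=V^\pi_r+f$ for every policy $\pi$.*

*Proof.* The entropy terms in Eq. (1) cancel. Starting from $s_0=s$,
$$
V^\pi_{\bar r}(s)-V^\pi_r(s)=\sum_{t\ge0}\mathbb E_\pi\big[\gamma^tf(s_t)-\gamma^{t+1}f(s_{t+1})\big]=f(s),
$$
because $\gamma^n\mathbb E_\pi[f(s_n)]\to0$. □

### 4.2. Inverting an improvement

The second computation gives the theorem.

**Theorem 1** (Inversion; Jacq et al., 2019, Theorem 2). *Let $\pi_2=\mathrm{SPI}_r\{\pi_1\}$, and define*
$$
\bar r(s,a)=\alpha\ln\pi_2(a|s)+\alpha\gamma\,\mathbb E_{s'\sim\mathcal P(.|s,a)}\big[\mathrm{KL}(\pi_1\|\pi_2)(s')\big].
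$$
*Then:*

- *(A) $\bar r=r+f-\gamma\mathcal Pf$ for some function $f:\mathcal S\to\mathbb R$.*
- *(B) $\mathrm{SPI}_{\bar r}=\mathrm{SPI}_r$. In particular, $\bar r$ explains the improvement from $\pi_1$ to $\pi_2$.*
- *(C) $\bar r$ and $r$ have the same unique optimal policy.*

*Proof.* Write $Q=Q^{\pi_1}_r$, $V=V^{\pi_1}_r$ and $K=\mathrm{KL}(\pi_1\|\pi_2)$. By Eq. (3), $Q-\alpha\ln\pi_2$ does not depend on the action. It therefore equals its average under $\pi_1$, which is $V+\alpha K$ by Eq. (2). As $Q=r+\gamma\mathcal PV$, this reads
$$
\boxed{\ \alpha\ln\pi_2+\alpha K=r+\gamma\mathcal PV-V.\ }\tag{4}
$$
Adding $\alpha\gamma\mathcal PK-\alpha K$ to both sides gives (A), with the bounded function $f=-V-\alpha K$.

By Lemma 1, every policy $\pi$ satisfies $V^\pi_{\bar r}=V^\pi_r+f$, and hence $Q^\pi_{\bar r}=\bar r+\gamma\mathcal P(V^\pi_r+f)=Q^\pi_r+f$. Since $f$ does not depend on the action, it cancels in Eq. (3), which gives (B). Since $f$ does not depend on $\pi$, the two rewards have the same optimal policies.

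All that remains of (C) is the standard fact that $r$ has exactly one optimal policy. The appendix derives it from Eq. (4) and Lemma 1. □

The proof also covers an objective averaged over any initial distribution, since passing from $r$ to $\bar r$ adds the same constant $\mathbb E[f(s_0)]$ to the score of every policy.

### 4.3. Recovering a reward without the model

The right side of Eq. (4) is the soft advantage $Q-V$ of $\pi_1$, and it is also the shaping of $r$ by $-V$. The same proof therefore gives (A), (B) and (C) for the left side,
$$
\tilde r(s,a)=\alpha\ln\pi_2(a|s)+\alpha\,\mathrm{KL}(\pi_1\|\pi_2)(s).
$$
The *observer* can compute $\tilde r$ without knowing $\mathcal P$ or $\gamma$. These appear in $\bar r$ only because it pays the divergence one step later.

## 5. Unbounded rewards

In Section 4, boundedness and the finiteness of $\mu$ serve two purposes. First, they ensure that $\pi_2$ is defined and that the expectations converge absolutely, which is all that Eq. (4) and (A) require. Second, they give $\gamma^n\mathbb E_\pi[f(s_n)]\to0$.

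The proof thus applies unchanged to unbounded rewards and action spaces, on any class of policies that contains $\pi_1$ and has these two properties from every initial state. On that class (B) holds, and $r$ and $\bar r$ have the same optimal policies. If one of them has a unique optimal policy there, so does the other.

Without any growth condition, (C) is false, even when all values are finite. Let $0<\gamma<1$, and take states $0,1,2,\dots$ together with an absorbing state of zero reward. Every state has two actions. In state $n$, *go* leads to $n+1$ with reward $0$, and *stop* leads to the absorbing state with reward $-\gamma^{-n}$. Let $\pi_1$ choose *stop* everywhere.

Both actions then have Q-value $-\gamma^{-n}$ in state $n$, and $0$ in the absorbing state. So $\pi_2$ is uniform, $\bar r$ is constant, and the uniform policy is optimal for $\bar r$. Under $r$, this policy stops almost surely, and its value in state $n$ is $-\gamma^{-n}+\alpha\ln2/(1-\gamma)$. For large $n$, this is below the value $0$ of always choosing *go*, so the uniform policy is not optimal for $r$.

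## 6. Related work

Theorem 1 is due to Jacq et al. (2019), whose proof is the simplest earlier one we know. It rests on two preliminary results: an equivalence between shaping a reward and shifting its soft Q-function (their Lemma 1), and the invariance of SPI and of the optimal policy (their Theorem 1). The details are in their supplement, which we summarize from memory. The equivalence uses the uniqueness of the solution of the Bellman evaluation equation. It serves to recognize $\alpha\ln\pi_2$ as the Q-function of $\pi_1$ in a second MDP, whose Bellman equation is then solved for the reward. The optimal policies are matched by characterizing each as the unique fixed point of SPI, a result of regularized dynamic programming (see Geist et al., 2019).

We arrive at the same shaping by a shorter chain of deductions. The formula is obtained inside the original MDP, from Eqs. (2) and (3) alone, with no preliminary lemma. The optimal policies are matched by comparing values, with no need to know what they look like. Finally, the dependence on optimality theory is reversed: in the appendix, policy improvement, existence and uniqueness are consequences of Eq. (4).

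Both computations have precedents. Shaping comes from Ng et al. (1999), and the value shift of Lemma 1 is known under entropy regularization (e.g., Adamczyk et al., 2023). Telescoping with a value function is the idea behind the performance difference lemma of Kakade & Langford (2002). Eq. (4) is a form of the Gibbs variational identity with the normalizing constant eliminated. That identity appears in Schulman et al. (2017, Section 2), and Zhu et al. (2026, Lemma 1) use it to write a Bellman residual as a divergence. In the appendix, the monotone iteration follows Haarnoja et al. (2018), and Eq. (5) is the soft sub-optimality identity of Mei et al. (2020). What we add is their arrangement into a direct proof of the inversion theorem.

When $\pi_1=\pi_2$, the recovered reward is the log-policy reward of maximum-entropy IRL (Fu et al., 2017; Cao et al., 2021; van der Laan et al., 2025). Those works observe an optimal agent, so the divergence term is absent. LfL has also been developed for gradient-based learners (Ramponi et al., 2020) and for stochastic games (Caliskan et al., 2023).

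## 7. Conclusion

A soft policy improvement reveals the advantage function of the policy being improved, and this advantage is a shaped version of the true reward. One average establishes this, and one telescoping sum shows that the recovered reward ranks all policies as the true one does. Together they prove the inversion theorem of Jacq et al., along with a variant that needs neither the dynamics nor the discount factor. We have not studied whether this variant is easier to estimate from sampled trajectories.

## References

Adamczyk, J., Arriojas, A., Tiomkin, S., and Kulkarni, R. V. Utilizing prior solutions for reward shaping and composition in entropy-regularized reinforcement learning. In *AAAI*, 2023.

Caliskan, M. M., Chini, F., and Maghsudi, S. Multi-agent learning from learners. In *ICML*, pp. 3525–3540, 2023.

Cao, H., Cohen, S. N., and Szpruch, Ł. Identifiability in inverse reinforcement learning. In *NeurIPS*, 2021.

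Fu, J., Luo, K., and Levine, S. Learning robust rewards with adversarial inverse reinforcement learning. *arXiv:1710.11248*, 2017.

Geist, M., Scherrer, B., and Pietquin, O. A theory of regularized Markov decision processes. In *ICML*, 2019.

Haarnoja, T., Zhou, A., Abbeel, P., and Levine, S. Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor. In *ICML*, 2018.

Jacq, A., Geist, M., Paiva, A., and Pietquin, O. Learning from a learner. In *ICML*, pp. 2990–2999, 2019.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. On the global convergence rates of softmax policy gradient methods. In *ICML*, 2020.

Ng, A. Y. and Russell, S. Algorithms for inverse reinforcement learning. In *ICML*, 2000.

Ng, A. Y., Harada, D., and Russell, S. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

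Ramponi, G., Drappo, G., and Restelli, M. Inverse reinforcement learning from a gradient-based learner. In *NeurIPS*, 2020.

Schulman, J., Chen, X., and Abbeel, P. Equivalence between policy gradients and soft Q-learning. *arXiv:1704.06440*, 2017.

van der Laan, L., Bibaut, A., and Kallus, N. Efficient inference for inverse reinforcement learning and dynamic discrete choice models. *arXiv:2512.24407*, 2025.

Zhu, Z., Gao, R., and Li, S. Global convergence of Wasserstein policy gradient for entropy-regularized reinforcement learning. *arXiv:2605.26078*, 2026.

## Appendix. Existence and uniqueness of the optimal policy

We work in the setting of Section 2. Define $\pi_{k+1}=\mathrm{SPI}_r\{\pi_k\}$, $V_k=V^{\pi_k}_r$ and $K_k=\mathrm{KL}(\pi_k\|\pi_{k+1})$. At step $k$, Eq. (4) reads
$$
\alpha\ln\pi_{k+1}+\alpha K_k=r+\gamma\mathcal PV_k-V_k.\tag{$4_k$}
$$
Treat each side as a reward and compute the soft value of $\pi_{k+1}$. On the left, the entropy cancels the logarithm. On the right, Lemma 1 applies. Starting from $s_0=s$,
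$$
V_{k+1}(s)-V_k(s)=\alpha\,\mathbb E_{\pi_{k+1}}\Big[\sum_{t\ge0}\gamma^tK_k(s_t)\Big]\ \ge\ \alpha K_k(s)\ \ge\ 0.
$$
Entropies are at most $\ln\mu(\mathcal A)$, by Gibbs' inequality against the uniform policy, so the $V_k$ have a common upper bound. Hence $V_k$ increases to a bounded function $v$, and the $K_k$ are uniformly bounded and tend to $0$ pointwise.

By Eq. ($4_k$) and bounded convergence, the functions $\ln\pi_{k+1}$ are uniformly bounded and converge pointwise. Since $\mu$ is finite, the limit $\pi_*$ of the $\pi_k$ is again a policy, and
$$
\alpha\ln\pi_*=r+\gamma\mathcal Pv-v.
$$
Computing the soft value of an arbitrary policy $\pi$ for each side, as before, gives
$$
V^\pi_r(s)-v(s)=-\alpha\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\,\mathrm{KL}(\pi\|\pi_*)(s_t)\Big].\tag{5}
$$
The right side is never positive, and it vanishes for $\pi=\pi_*$. Its term $t=0$ makes it negative in any state where $\pi$ differs from $\pi_*$. So $\pi_*$ is the unique optimal policy for $r$. □
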